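# TRACE: Using Latent Factors to Separate Drivers from Passengers in Unknown Linear Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing factor loadings across two paired environments shows which features changed. When features also act on one another, it does not show where the change began. We recover the $s$ features whose own equations changed, the drivers, among $p$ features joined by an unknown linear acyclic network and confounded by a shared latent state. The latent state is what makes this possible. If the drivers' changes in response to it are linearly independent, the indicator of the driver set is the diagonal of an explicit matrix, for every network. We turn this into TRACE, a polynomial-time procedure that needs no faithfulness assumption. With strong linear factors, sub-Gaussian noise and bounded path sums, $O(\log s)$ factors and $O(\log p)$ pairs recover any number of drivers whose shifts have constant size and random directions. The number of pairs is optimal up to a constant, and at that sample size the number of factors is optimal up to $\log\log p$. With Gaussian noise, the network and the confounding may be arbitrary. Then $p+O(\log p)$ pairs suffice under an exogeneity condition and a separation condition with fixed parameters, while $p-3$ pairs are too few for any method.

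## 1 Introduction

High-dimensional measurements are often taken twice on the same units, as with tumor and normal tissue from one patient. A low-dimensional latent state explains much of the variation between units, and the scientific question is which mechanisms differ between the two measurements.

The SMART framework [1] formalizes this question with a shared factor matrix and recovers the row support of the loading difference. Its motivation includes locating interventions and telling driver genes from passengers. However, its model has no direct effects between features. If one gene regulates another, a change in the first alters the loadings of both. The row support then typically contains every descendant of a driver, and it can contain all features.

The natural remedy is to learn the network first. But a Gaussian network is generally not identifiable, it may be dense, and the latent state confounds its edges. Methods that locate changes directly handle a single source, return a superset, or rely on further assumptions such as faithfulness or a third environment.

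In this paper we propose **TRACE** (**T**wo-sided **R**epresentation **A**ttribution in **C**ausal n**E**tworks). It gives each feature two vectors. The forward signature is the change in its association with the representation, and it spreads downstream from the drivers. The backward signature is the same change multiplied by a precision matrix, and it spreads upstream. A passenger lying between two drivers has two nonzero signatures, so supports cannot exclude it. Linear dependence can.

We prove three groups of results.

1. **Identification.** When the forward signatures have rank $s$, the drivers are the unique set of features that forms a basis for both families of signatures. This gives a closed formula for every linear acyclic network (Theorem 3.2).
2. **Many drivers from few factors.** With linear factors, sub-Gaussian noise and bounded path sums, near-orthogonality of the shifts can replace full rank. Given a representation with error a small multiple of the shift size $\beta$, TRACE needs $O((r+\log p)/\beta^2)$ pairs, whatever $s$ is. For random shifts, $r$ of order $\log s$ factors suffice (Theorem 3.5 and Corollary 3.6). Theorem 3.7 gives lower bounds for both quantities.
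3. **Arbitrary networks.** With Gaussian noise, an exogenous representation and signatures separated by a margin $\mu$, the minimax number of pairs has order $p+\mu^{-2}\log p$ when the remaining parameters are bounded. The leading constant on $p$ is exactly one (Theorems 4.1 and 4.3).

The contribution is theoretical, and we report no experiments.

## 2 Related Work

**Attribution in Factor Models.** SMART [1] proves support consistency when features are linked only through the factors. Differential item functioning asks a similar question for unpaired groups under conditional independence [2]. Factor adjustment has also been used to remove confounding before learning a causal graph [3, 4]. We keep the paired design and two-stage structure of [1], and use the factors as the source of identification.

**Root Causes and Intervention Targets.** Li et al. [5] identify a single root cause in a linear model by searching over orderings. The closest work is by Schkoda and Janzing [6]. They compare the support of an anomaly with the support of its product with the precision matrix, and our signatures are matrix versions of these two vectors. They allow cycles and need only one anomalous sample. With several root causes, their shortlist can also contain features that descend from one root cause and are parents of another. A recent preprint [7] shows that several root causes of a mean shift are not identifiable in general, and restores identifiability under a non-absorption condition.

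Varıcı et al. [8] recover targets whose noise variances change, assuming faithfulness and no confounding, in time that is exponential in the worst case. The backShift method [9] allows confounding and cycles but needs three environments. We know of no earlier polynomial-time guarantee of exact recovery for causally linked targets, from two confounded environments, that covers Gaussian noise and needs neither faithfulness nor generic edge weights.

**Relation to Classical Tools.** Products of marginal and partial coefficients appear in the relative gain array [10] and in Pratt's importance measure [11]. Common bases are the subject of matroid intersection [12]. Our convex hull test resembles the one used in separable nonnegative factorization [13], and our precision estimate is a variant of CLIME [14]. The lower bound in Section 4 hides a signal in a direction of small variance, in the spirit of [15].

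## 3 Methodology

Unit $i\in\{1,\dots,n\}$ has a latent state $f_i$ and is observed in environments $k\in\{1,2\}$:
$$
x_i^{(k)}=A^{(k)}x_i^{(k)}+g^{(k)}(f_i)+\varepsilon_i^{(k)}\in\mathbb R^p. \tag{1}
$$
We condition on the $f_i$ unless stated otherwise. The noise entries are independent and centered, with variances $\omega_j^{(k)}>0$ collected in a diagonal matrix $\Omega^{(k)}$. Both $A^{(k)}$ are strictly lower triangular in a common unknown ordering. We write $l<j$ for this ordering, which no procedure uses.

Feature $j$ is a **driver** if row $j$ of $A^{(k)}$, the function $g_j^{(k)}$ or the variance $\omega_j^{(k)}$ depends on $k$. Otherwise it is a **passenger**. Let $S$ be the set of drivers, $s=|S|\ge1$, and let $P$ be the set of passengers.

Write $T^{(k)}=(I-A^{(k)})^{-1}$ and $\Psi^{(k)}=T^{(k)}\Omega^{(k)}T^{(k)\top}$. The data matrices are $X^{(k)}\in\mathbb R^{n\times p}$, their difference is $D=X^{(2)}-X^{(1)}$, and $\Delta M=\mathbb E D$. A prefix $\Delta$ always means environment 2 minus environment 1.

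In the **linear factor case**, $g^{(k)}(f)=B^{(k)}f$ with $f\in\mathbb R^r$. The observed loadings are then $L^{(k)}=T^{(k)}B^{(k)}$, and $F$ is the matrix with rows $f_i^\top$. SMART targets the row support of $\Delta L$, which equals that of $\Delta B$ when there are no edges.

### 3.1 Stage I: Representation of the Shared State

Stage I returns a matrix $Q\in\mathbb R^{n\times q}$ with orthonormal columns.

*Example 1 (Principal Components).* In the linear factor case, take the leading $r$ left singular vectors of $X^{(1)}$.

*Example 2 (Arbitrary Encoders).* Apply any representation learning method to $X^{(1)}+X^{(2)}$ and orthonormalize its output. If the noise is Gaussian and $\Psi^{(1)}=\Psi^{(2)}$, the sum is independent of $D$, and so is $Q$.

### 3.2 Stage II: Two-Sided Attribution

Let $W=I-A^{(1)}$, and let
$$
\mathcal U=\{x\in\mathbb R^p:(Wx)_j=0\text{ for all }j\in P\}
$$
be the $s$-dimensional space of displacements that the drivers can produce.

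**Proposition 3.1.** *The rows of $\Delta M$ lie in $\mathcal U$. Let $U$ be any matrix with columns in $\mathcal U$. Let $\Gamma$ be either $\Psi^{(1)}$ or $\Psi^{(1)}+\Psi^{(2)}+\Gamma'$, where $\Gamma'$ is positive semidefinite with columns in $\mathcal U$. Put $V=\Gamma^{-1}U$. Then the rows of $U$ and $V$ satisfy, for every passenger $j$,*
$$
u_j\in\operatorname{span}\{u_l:l\in S,\ l<j\},\qquad v_j\in\operatorname{span}\{v_l:l\in S,\ l>j\}. \tag{2}
$$

We call $u_j$ and $v_j$ the forward and backward signatures of feature $j$.

*Example 3 (A Passenger Between Two Drivers).* Take the chain $1\to2\to3$ with unit weights and variances. Shift the loadings in equations 1 and 3 by independent vectors $h_1$ and $h_3$. With $U=\Delta L$ and $\Gamma=\Psi^{(1)}$, the forward signatures are $(h_1,h_1,h_1+h_3)$ and the backward signatures are $(h_1,-h_3,h_3)$. All six are nonzero. But the pair $\{1,2\}$ is dependent in $U$ and the pair $\{2,3\}$ is dependent in $V$. Only $\{1,3\}$ is independent in both.

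#### 3.2.1 Estimation

For a set $J$ of rows, define
$$
\operatorname{conv}_K(U_J)=\Big\{\sum_{l\in J}y_lu_l:\|y\|_1\le K\Big\},
$$
which is $\{0\}$ if $J$ is empty. TRACE takes estimated signatures $\hat U,\hat V$ and tuning parameters $K\ge1$ and $\tau>0$.

**Step 0: Initialization.** Set the accepted set to $\mathcal R=\emptyset$ and the candidate set to $\mathcal C=\{1,\dots,p\}$.

**Step 1: Discard.** Remove from $\mathcal C$ every $j\notin\mathcal R$ with $\operatorname{dist}(\hat u_j,\operatorname{conv}_K(\hat U_{\mathcal R}))\le\tau$.

**Step 2: Accept.** Add to $\mathcal R$ every $j\in\mathcal C\setminus\mathcal R$ with $\operatorname{dist}(\hat v_j,\operatorname{conv}_K(\hat V_{\mathcal C\setminus\{j\}}))>\tau$.

**Termination.** Repeat Steps 1 and 2 until Step 2 adds nothing, and return $\hat S=\mathcal R$.

Each distance is Euclidean and is computed by $\ell_1$-constrained least squares.

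### 3.3 Theoretical Properties of TRACE

**Theorem 3.2.** *In Proposition 3.1, suppose that $U$ has rank $s$. Then $S$ is the only set $J$ of $s$ features for which both $U_J$ and $V_J$ have rank $s$. Moreover, with $+$ denoting the pseudoinverse,*
$$
\big[U(U^\top\Gamma^{-1}U)^{+}U^\top\Gamma^{-1}\big]_{jj}=\mathbf 1\{j\in S\}\qquad\text{for every }j. \tag{3}
$$

The theorem holds for every value of the edge weights. For example, consider the linear factor case in which only $B$ changes and $f$ is random with nonsingular second moment $\Phi$. With $d=x^{(2)}-x^{(1)}$, we may take
$$
U=\mathbb E\big[d\,(x^{(1)}+x^{(2)})^\top\big]=\Delta L\,\Phi\,(L^{(1)}+L^{(2)})^\top,\qquad \Gamma=\mathbb E[dd^\top].
$$
If $\Delta B$ has rank $s$ and $B^{(1)}+B^{(2)}$ has rank $r$, then (3) computes the drivers from the observed second moments.

Full rank requires at least as many factors as drivers. The following condition is quantitative, and it can hold when $s$ far exceeds $q$.

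**Definition 3.3.** The pair $(U,V)$ is **$(K,\mu)$-separated** if both of the following hold.

(i) The relations (2) hold with coefficient vectors of $\ell_1$ norm at most $K$.

(ii) For each $a\in S$, both $\operatorname{dist}(u_a,\operatorname{conv}_{K^2}(U_{S\setminus\{a\}}))$ and $\operatorname{dist}(v_a,\operatorname{conv}_{K^2}(V_{S\setminus\{a\}}))$ are at least $\mu$.

**Theorem 3.4.** *Let $(U,V)$ be $(K,\mu)$-separated with $K\ge1$ and $\mu>0$. Suppose that every row of $\hat U-U$ and $\hat V-V$ has norm at most $\mu/(5K)$. Then TRACE with $\tau=\mu/2$ returns $S$ after at most $2p(s+1)$ distance computations.*

### 3.4 Support Selection Consistency

Consider the linear factor case. Define the **direct shift**
$$
H=W\Delta L=\Delta B+\Delta A\,L^{(2)}.
$$
Its rows $h_j$ vanish outside $S$, and $H=\Delta B$ if the edges do not change. Fix $\kappa\ge2$, and let $|A|$ denote the entrywise absolute value.

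*Condition* (C1). $F^\top F=nI_r$, and the rows of $L^{(k)}$ have norm at most $\kappa$. Each noise entry is sub-Gaussian with variance proxy $\kappa$ and has variance at least $1/\kappa$. All row and column sums of $(I-|A^{(k)}|)^{-1}$ are at most $\kappa$.

*Condition* (C2). $\beta\le\|h_j\|\le\kappa\beta$ for all $j\in S$, and one of the following holds:

(a) $s\le\kappa$ and $\sigma_s(H)\ge\beta$;

(b) $s$ is arbitrary and $|\langle h_j,h_l\rangle|\le\nu\beta^2$ for $j\ne l$, where $\nu>0$ is a small constant depending only on $\kappa$.

The last part of (C1) bounds the total weight of paths into and out of a feature. It holds whenever the row and column sums of $|A^{(k)}|$ are at most $1-1/\kappa$, so the graph may be complete.

Take $q=r$, and set
$$
\hat U=n^{-1/2}D^\top Q,\qquad \hat\Psi=n^{-1}X^{(1)\top}(I-QQ^\top)X^{(1)},\qquad \hat V=\hat\Theta\hat U.
$$
Here row $j$ of $\hat\Theta$ minimizes $\|\hat\Psi\theta-e_j\|_\infty$ subject to $\|\theta\|_1\le\kappa^3$.

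**Theorem 3.5.** *There are constants $C_1,c_1>0$ depending only on $\kappa$ with the following property. Under Conditions (C1) and (C2), suppose that*
$$
n\ge C_1\,\frac{r+\log(2p/\alpha)}{\beta^2}.
$$
*Then, with probability at least $1-\alpha$, TRACE with $K=\kappa$ and $\tau=\beta/(4\kappa^2)$ returns $S$ simultaneously for all $Q$ satisfying*
$$
\min_{O\text{ orthogonal}}\|Q-n^{-1/2}FO\|_{\mathrm{op}}\le c_1\beta.
$$

In case (b), the sample size has no dependence on $s$. Stage I may use the same data, and a small constant error is enough when $\beta$ is constant.

**Corollary 3.6.** *Suppose that $\Delta A=0$, and that the rows of $\Delta B$ indexed by $S$ have fixed norms in $[\beta,\kappa\beta]$ and independent uniform directions, drawn independently of the noise. Assume that (C1) holds for every draw and that $\sigma_r(L^{(1)})^2\ge p/(\kappa r)$. Use the Stage I of Example 1. There is $C_2=C_2(\kappa)$ such that $\mathbb P(\hat S=S)\ge1-3\alpha$ whenever*
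$$
r\ge C_2\log(2s/\alpha)\qquad\text{and}\qquad n\wedge p\ge C_2\,\frac{r+\log(2p/\alpha)}{\beta^2}.
$$

### 3.5 Necessary Sample Size and Latent Dimensionality

**Theorem 3.7.** *Let $0<\beta\le1$. The following hold for every estimator, even one that is given $F$.*

*(i) If $p\ge16$ and $n\le(\log p)/(4\beta^2)$, the error probability is at least $1/2$ in some Gaussian model with no edges that satisfies (C1) and (C2) with $\kappa=2$ and $r=s=1$.*

*(ii) Let $2\le s\le p$, and let $h_1,\dots,h_s\in\mathbb R^r$ be any nonzero vectors of norm at most $\beta$. There are two Gaussian models satisfying (C1) with $\kappa=2$, one with exactly these direct shifts and one with a single shift deleted, such that error at most $1/4$ in both requires*
$$
r\ge\frac{\log s}{\log(1+2\beta\sqrt n)}.
$$

At the sample size $n\asymp\beta^{-2}\log p$, part (ii) requires $r\gtrsim\log s/\log\log p$, however the shifts are chosen. It also explains why we restrict the directions of the shifts, which SMART does not need to do. An unknown edge can cancel two nearly equal shifts.

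## 4 Extensions: Arbitrary Networks and Nonlinear Confounding

We now drop (C1) and (C2). The edge weights, the functions $g^{(k)}$ and the dimension of $f_i$ are unrestricted.

*Condition* (C3). The noise is Gaussian, and $Q$ is independent of $D$ given the latent states.

If only $g$ changes, (C3) holds for every encoder in Example 2. If edges or variances also change, it holds for a representation built from side information that is independent of the noise.

Condition on $Q$. In this section let $r=\operatorname{rank}(\Delta M)\le s$ and $N=n-q$. Define
$$
U=\frac{\Delta M^\top Q}{\sqrt n},\qquad \Gamma=\Psi^{(1)}+\Psi^{(2)}+\frac{\Delta M^\top(I-QQ^\top)\Delta M}{N},\qquad \Theta=\Gamma^{-1},\qquad V=\Theta U.
$$
The part of the shift that Stage I misses enters $\Gamma$ in the form allowed by Proposition 3.1. Hence (2) holds exactly, however poor the representation is.

Let $\bar U$ and $\bar V$ have rows $u_j/\sqrt{\Gamma_{jj}}$ and $v_j/\sqrt{\Theta_{jj}}$, and let $\mathcal E=\operatorname{tr}(U^\top\Theta U)$. With $m=N-p+1$, set
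$$
\hat U=\frac{D^\top Q}{\sqrt n},\qquad \hat\Gamma=\frac{D^\top(I-QQ^\top)D}{N},\qquad \hat\Theta=\frac mN\hat\Gamma^{-1},\qquad \hat V=\hat\Theta\hat U.
$$
We run TRACE on the rows $\hat u_j/\hat\Gamma_{jj}^{1/2}$ and $\hat v_j/\hat\Theta_{jj}^{1/2}$.

**Theorem 4.1.** *Assume (C3), and let $(\bar U,\bar V)$ be $(K,\mu)$-separated with $0<\mu\le1\le K$. There is an absolute constant $C_3$ such that TRACE with $\tau=\mu/2$ returns $S$ with probability at least $1-\alpha$ whenever*
$$
n\ge p+q+C_3\,\frac{K^2(q+\mathcal E)\{r+\log(2pq/\alpha)\}}{\mu^2}.
$$

At full rank, separation holds for every network, with parameters governed by the drivers' variance inflation factors.

**Corollary 4.2.** *Suppose that the $s$th largest eigenvalue $\gamma$ of $U^\top\Theta U$ is positive, and put $\Lambda=\prod_{j\in S}\Gamma_{jj}\Theta_{jj}$. Then $(\bar U,\bar V)$ is $(K,\mu)$-separated with $K=\sqrt{es\Lambda}$ and $\mu=\min\{1,\sqrt{\gamma/(e\Lambda)}\}$. Under (C3), with $q,\Lambda,\mathcal E$ bounded and $\alpha$ fixed, $p+O(\gamma^{-1}\log p)$ pairs therefore suffice.*

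**Theorem 4.3.** *Let $p\ge16$ and $0<\mu\le1$. Consider the models satisfying (C3) in which only $g$ changes, $s=q=r=1$, $\mathcal E\le2$, and $(\bar U,\bar V)$ is $(1,\mu)$-separated. If*
$$
n\le\max\Big\{p-3,\ \frac{\log p}{4\mu^2}\Big\},
$$
*then every estimator based on $(X^{(1)},X^{(2)},Q)$ has supremum error probability at least $1/2$ over this class. Within the linear one-factor subclass, the same holds with $(p-3)/2$ in place of $p-3$.*

Thus, for bounded $q,r,K,\mathcal E$, the minimax number of pairs has order $p+\mu^{-2}\log p$. It equals $(1+o(1))p$ when $\mu^2\gg(\log p)/p$. The networks that force the term $p$ violate (C1).

## 5 Conclusion

A latent state shared by two environments probes every changed equation in several directions. The responses travel downstream in the means and upstream in the precision-weighted means. Under our rank or separation conditions, the drivers are the features needed to account for both. This permits exact attribution without identifying the network, from logarithmically many pairs when path sums are bounded and from about $p$ pairs in general.

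Several restrictions remain. The network is linear and acyclic, with one ordering for both environments. Each driver must alter its response to the latent state, so a change in variance alone is not covered. Like the penalty in SMART, our tuning parameters depend on bounds for population quantities. Count data, feedback through drivers and adaptive tuning are left open.

## A Proofs of Theoretical Guarantees

We use three standard facts.

**(F1)** [16]. Let $Z\in\mathbb R^{n\times d}$ have independent centered sub-Gaussian entries with variance proxy one, and let $t\ge1$. Each of the following holds with probability at least $1-2e^{-t}$:

- $\|Z\|_{\mathrm{op}}\le C(\sqrt n+\sqrt d+\sqrt t)$;
- $\|Q^\top Z\|_{\mathrm{op}}\le C\sqrt{q+d+t}$, for a fixed $Q$ with $q$ orthonormal columns;
- $\|Z^\top Z-\mathbb EZ^\top Z\|_{\mathrm{op}}\le C\sqrt{n(d+t)}$, if $d+t\le n$.

With the same probability and for $t\le n$, an average of $n$ independent products of two possibly dependent variables with variance proxy one is within $C\sqrt{t/n}$ of its mean.

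**(F2)** [17, Theorem 3.2.12]. If $\mathcal W$ is a $d\times d$ Wishart matrix with identity scale and $k\ge d$ degrees of freedom, and $b\neq0$ is fixed, then $\|b\|^2/(b^\top\mathcal W^{-1}b)\sim\chi^2_{k-d+1}$.

**(F3)** [18]. Let $M$ have rank $r$, and let $Q_0$ and $Q$ hold the leading $r$ left singular vectors of $M$ and $M+E$. Then $\min_O\|Q-Q_0O\|_{\mathrm{op}}\le C\|E\|_{\mathrm{op}}/\sigma_r(M)$.

**Proof of Proposition 3.1:** Fix a passenger $j$. Row $j$ of $I-A^{(k)}$ is the same vector $w_j^\top$ in both environments, and $w_j^\top\mathbb Ex_i^{(k)}=g_j(f_i)$ for both $k$. Subtracting shows that the rows of $\Delta M$ lie in $\mathcal U$.

The identity $w_j^\top U=0$ expresses $u_j$ as a combination of earlier rows. Induction along the ordering gives the first relation in (2).

Next, $w_j^\top T^{(k)}=e_j^\top$, so
$$
w_j^\top\Psi^{(k)}=\omega_j(T^{(k)}e_j)^\top.
$$
This vector vanishes before position $j$ and equals $\omega_j>0$ at $j$. Also $w_j^\top\Gamma'=0$. Hence $w_j^\top\Gamma$ vanishes before $j$ and is nonzero at $j$. The identity $(w_j^\top\Gamma)V=w_j^\top U=0$ therefore expresses $v_j$ as a combination of later rows. Backward induction gives the second relation. $\square$

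**Proof of Theorem 3.2:** Both $U$ and $V$ have rank $s$, and by (2) so do $U_S$ and $V_S$. Let $J$ be any set of size $s$ with this property. For each $j$, relation (2) gives
$$
|\{l\in J:l\le j\}|\le|\{l\in S:l\le j\}|,\qquad |\{l\in J:l>j\}|\le|\{l\in S:l>j\}|.
$$
The left sides sum to $s$, and so do the right sides. Equality therefore holds for every $j$, which gives $J=S$.

Write $U=U_0Z$, where $U_0\in\mathbb R^{p\times s}$ satisfies $U_0^\top\Gamma^{-1}U_0=I_s$ and $Z$ has full row rank. Put $V_0=\Gamma^{-1}U_0$. Since $Z(Z^\top Z)^+Z^\top=I_s$, the matrix in (3) is $U_0V_0^\top$. By the Cauchy–Binet formula and the first part,
$$
\det\big(V_0^\top\operatorname{diag}(z)U_0\big)=\det(V_{0,S})\det(U_{0,S})\prod_{j\in S}z_j.
$$
Setting $z=\mathbf 1$ gives
$$
\det(V_{0,S})\det(U_{0,S})=1. \tag{4}
$$
Differentiating in $z_j$ at $z=\mathbf 1$ gives $(U_0V_0^\top)_{jj}=\mathbf 1\{j\in S\}$. $\square$

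**Proof of Theorem 3.4:** Replacing the true signatures by their estimates changes each distance in the algorithm by at most $(1+K)\mu/(5K)\le2\mu/5$. A true distance of zero is thus below $\tau$, and a true distance of at least $\mu$ is above $\tau$. The slack of $\mu/10$ also allows approximate computation.

We first show that $\mathcal R\subseteq S\subseteq\mathcal C$ throughout. A driver $j\notin\mathcal R$ is never discarded, because $\mathcal R\subseteq S\setminus\{j\}$ and $K\le K^2$, so its true distance in Step 1 is at least $\mu$. A passenger $j$ is never accepted, because $S\subseteq\mathcal C\setminus\{j\}$, so its true distance in Step 2 is zero.

Now suppose that $\mathcal R\ne S$, and let $a$ be the earliest driver outside $\mathcal R$. Every passenger $j<a$ has $u_j\in\operatorname{conv}_K(U_{\mathcal R})$, so none remains after Step 1. Each $l\in\mathcal C\setminus\{a\}$ is then another driver or a passenger later than $a$. In both cases $v_l\in\operatorname{conv}_K(V_{S\setminus\{a\}})$. Hence
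$$
\operatorname{conv}_K(V_{\mathcal C\setminus\{a\}})\subseteq\operatorname{conv}_{K^2}(V_{S\setminus\{a\}}),
$$
and Step 2 accepts $a$. The algorithm therefore stops with $\mathcal R=S$ within $s+1$ rounds. $\square$

**Proof of Theorem 3.5:** Here $C$ depends only on $\kappa$. Omit the superscript $(1)$ from $A,T,\Omega,\Psi$. Let $\Theta=\Psi^{-1}=W^\top\Omega^{-1}W$, and set
$$
U=\Delta L=TH,\qquad V=\Theta U=W^\top\Omega^{-1}H.
$$
The entries of $\bar T=(I-|A|)^{-1}$ sum the absolute weights of all directed paths between two features. So $\bar T$ dominates $|T|$ and $|W|$ entrywise. Consequently the rows $\theta_j$ of $\Theta$ satisfy $\|\theta_j\|_1\le\kappa^3$, and $H=W\Delta L$ gives $\beta\le2\kappa^2$.

*Step 1 (separation).* Solving for the passenger rows gives
$$
U_P=(I-A_{PP})^{-1}A_{PS}\,U_S,\qquad V_P=-\big[(I-A_{SS})^{-1}A_{SP}\big]^\top V_S.
$$
Up to sign, each coefficient sums the weights of distinct paths between a driver and a passenger, directed as in (2). It is bounded by the corresponding entry of $\bar T$. Thus Definition 3.3(i) holds with $K=\kappa$.

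The driver rows are $U_S=T_{SS}H_S$ and $V_S=(I-A_{SS})^\top\Omega_{SS}^{-1}H_S$, and block inversion gives
$$
T_{SS}^{-1}=I-A_{SS}-A_{SP}(I-A_{PP})^{-1}A_{PS}.
$$
By the same path expansion, $T_{SS}$, $I-A_{SS}$ and their inverses are entrywise dominated by $\bar T_{SS}$. Each of $U_S$ and $V_S$ therefore has the form $GH_S$, where $G$ and $G^{-1}$ have absolute row and column sums at most $\kappa^2$. Their operator norms are then at most $\kappa^2$.

Let $y\in\mathbb R^S$ have $y_a=1$ and $\|y\|_1\le1+\kappa^2$. Then $x=G^\top y$ satisfies $\|x\|_2\ge\kappa^{-2}$ and $\|x\|_1\le2\kappa^4$. In case (a), $\|H_S^\top x\|\ge\beta\kappa^{-2}$. In case (b), if $\nu\le\kappa^{-12}/8$,
$$
\|H_S^\top x\|^2\ge\beta^2\big(\|x\|_2^2-\nu\|x\|_1^2\big)\ge\beta^2\kappa^{-4}/2.
$$
So $(U,V)$ is $(\kappa,\mu)$-separated with $\mu=\beta/(2\kappa^2)$.

*Step 2 (forward error).* Let $Q_0=n^{-1/2}F$ and $E^{(k)}=X^{(k)}-FL^{(k)\top}$. The rows of $E^{(k)}$ are independent, and its entries have variance proxy at most $\kappa^3$. Put $t=\log(2p/\alpha)$. By (F1) and a union bound, with probability at least $1-\alpha$,
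$$
\max_{j,k}\|Q_0^\top E^{(k)}e_j\|\le C\sqrt{r+t},\qquad \max_k\|n^{-1}E^{(k)\top}E^{(k)}-\Psi^{(k)}\|_{\max}\le C\sqrt{t/n}.
$$
Work on this event, which does not involve $Q$.

Rotating $Q$ does not change the output, so assume $\|Q-Q_0\|_{\mathrm{op}}\le c_1\beta$. Set
$$
\eta=\sqrt{(r+t)/n}+c_1\beta\le(C_1^{-1/2}+c_1)\beta,
$$
which is at most one for suitable $C_1$ and $c_1$. All columns of $X^{(k)}$ have norm at most $C\sqrt n$. Also $\|QQ^\top-Q_0Q_0^\top\|_{\mathrm{op}}\le2c_1\beta$, and $I-Q_0Q_0^\top$ annihilates $F$. It follows that
$$
\max_j\|\hat u_j-u_j\|\le C\eta,\qquad \|\hat\Psi-\Psi\|_{\max}\le C\eta.
$$

*Step 3 (backward error).* The vector $\theta_j$ is feasible, so $\|\hat\Psi\hat\theta_j-e_j\|_\infty\le\|(\hat\Psi-\Psi)\theta_j\|_\infty\le C\eta$. Since $\|\hat\theta_j\|_1\le\kappa^3$, also $\|\Psi\hat\theta_j-e_j\|_\infty\le C\eta$. Multiplying by $\Theta$ gives $\|\hat\theta_j-\theta_j\|_\infty\le C\eta$. Now
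$$
\hat v_j-v_j=(\hat U-U)^\top\hat\theta_j+H^\top x,\qquad x=T^\top(\hat\theta_j-\theta_j),
$$
where $\|x\|_\infty\le C\eta$ and $\|x\|_1\le C$. The first term has norm at most $C\eta$. In case (a), $\|H^\top x\|\le s\kappa\beta\|x\|_\infty\le C\beta\eta$. In case (b),
$$
\|H^\top x\|^2\le\kappa^2\beta^2\|x\|_1\|x\|_\infty+\nu\beta^2\|x\|_1^2\le C\beta^2(\eta+\nu).
$$

All row errors are therefore at most $C(\eta+\beta\sqrt{\eta+\nu})$. Because $\beta\le2\kappa^2$, this is at most $\mu/(5\kappa)$ once $\nu$, $c_1$ and $1/C_1$ are small enough in terms of $\kappa$. Theorem 3.4 completes the proof. $\square$

**Proof of Corollary 3.6:** Independent uniform unit vectors in $\mathbb R^r$ have an inner product exceeding $x$ in absolute value with probability at most $2e^{-rx^2/2}$. Take $x=\nu/\kappa^2$ and apply a union bound over pairs. Then (C2)(b) holds with probability at least $1-\alpha$.

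By (F1), with probability at least $1-\alpha$ we have $\|E^{(1)}\|_{\mathrm{op}}\le C(\sqrt n+\sqrt p)$. Also $\sigma_r(FL^{(1)\top})\ge\sqrt{np/(\kappa r)}$. Fact (F3) bounds the Stage I error by $C\sqrt{r/(n\wedge p)}\le c_1\beta$. Now apply Theorem 3.5. $\square$

**Proof of Theorem 3.7:** *(i)* Take no edges, noise variances $1/2$, a fixed $F\in\{\pm1\}^n$, and $B^{(2)}=-B^{(1)}=\beta e_a/2$ with $a$ uniform on $\{1,\dots,p\}$. The Kullback–Leibler divergence between two values of $a$ is $n\beta^2$. By Fano's inequality, the average error is at least $1-(n\beta^2+\log2)/\log p\ge1/2$.

*(ii)* Let $h_a,h_b$ be a closest pair, at distance $d$. The open balls of radius $d/2$ around the $h_j$ are disjoint and lie in a ball of radius $\beta+d/2$. Comparing volumes gives $d\le2\beta/(s^{1/r}-1)$.

In both models let $B^{(1)}=0$, and let only $B$ change. Features other than $a$ and $b$ are isolated and have unit noise variance, with shift $h_j$ for $j\le s$ and no shift otherwise. In environment 2, the equations for $a$ and $b$ are
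$$
\begin{aligned}
&\text{first model:}&&x_a=h_a^\top f+N(0,1),&&x_b=-x_a+h_b^\top f+N(0,1);\\
&\text{second model:}&&x_b=N(0,2),&&x_a=-x_b/2+h_a^\top f+N(0,1/2).
\end{aligned}
$$
Both models satisfy (C1) with $\kappa=2$, and $b$ is a driver only in the first.

In both models, $(x_a,x_b)$ has covariance $\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$, whose inverse has $(b,b)$ entry one. The means differ only for $x_b$ in environment 2, by $(h_b-h_a)^\top f_i$. The divergence is therefore $nd^2/2$, and Pinsker's inequality bounds the total variation distance by $d\sqrt n/2$. Error at most $1/4$ in both models requires this distance to be at least $1/2$. Hence $s^{1/r}-1\le2\beta\sqrt n$. $\square$

The proof of Theorem 4.1 needs control of an inverse covariance when the sample size barely exceeds the dimension. From here on, all constants are absolute.

**Lemma A.1.** *Let $Y\in\mathbb R^{N\times p}$ have independent Gaussian rows with a common nonsingular covariance, and let $\mathbb EY$ have rank at most $r\le p$. Put $\Gamma=\mathbb E[Y^\top Y]/N$ and $m=N-p+1\ge1$. Let $t\ge1$, and suppose that $\zeta=\sqrt{(r+t)/m}$ is below a small absolute constant. Then, for each fixed $a\in\mathbb R^p$, with probability at least $1-Ce^{-t}$,*
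$$
\big|m\,a^\top(Y^\top Y)^{-1}a-a^\top\Gamma^{-1}a\big|\le C\zeta\,a^\top\Gamma^{-1}a.
$$

**Proof of Lemma A.1:** The claim is invariant under $(Y,a)\mapsto(YR,R^\top a)$ for invertible $R$. We may thus assume $Y=[Y_1,E]$ with $Y_1=M+Z\in\mathbb R^{N\times r}$, where $M$ is fixed and $Z,E$ are independent standard Gaussian matrices. Then $\Gamma=\operatorname{diag}(\Gamma_1,I)$ with $\Gamma_1=I+M^\top M/N$, and
$$
Y_1^\top Y_1-N\Gamma_1=M^\top Z+Z^\top M+(Z^\top Z-NI).
$$
The matrix $M\Gamma_1^{-1/2}$ has rank at most $r$ and norm at most $\sqrt N$, and $\Gamma_1\succeq I$. By (F1), $Y_1^\top Y_1/N$ lies between $(1-C\zeta)\Gamma_1$ and $(1+C\zeta)\Gamma_1$.

Condition on such a $Y_1$. It suffices to prove the claim with $\Gamma_1$ replaced by $Y_1^\top Y_1/N$. After another change of coordinates, $Y_1=\sqrt N\,O$ with $O^\top O=I_r$, and the target is $\|a\|^2$.

Write $a=(a_1,a_0)$. Block inversion gives
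$$
a^\top(Y^\top Y)^{-1}a=\frac{\|a_1\|^2}{N}+b^\top\mathcal W^{-1}b,\qquad b=a_0-\frac{E^\top Oa_1}{\sqrt N},\qquad \mathcal W=E^\top(I-OO^\top)E.
$$
The last term is absent if $r=p$. The matrix $\mathcal W$ is Wishart of dimension $p-r$ with $N-r$ degrees of freedom, and it is independent of $b$. By (F2) and chi-square concentration, $m\,b^\top\mathcal W^{-1}b=(1+O(\zeta))\|b\|^2$.

The vector $b$ is Gaussian with mean $a_0$ and covariance $N^{-1}\|a_1\|^2I_{p-r}$. Hence, with probability at least $1-Ce^{-t}$,
$$
\|b\|^2=\|a_0\|^2+\frac{p-r}{N}\|a_1\|^2+O(\zeta)\|a\|^2.
$$
The total coefficient of $\|a_1\|^2$ in $m\,a^\top(Y^\top Y)^{-1}a$ is $(m+p-r)/N=1+(1-r)/N=1+O(\zeta)$. $\square$

**Proof of Theorem 4.1:** Let $t=\log(Cpq/\alpha)$ and $\zeta=\sqrt{(r+t)/m}$. The sample size condition makes $\zeta$ small. Complete $Q$ to an orthogonal matrix $[Q,Q_\perp]$. Then $Y=Q_\perp^\top D$ satisfies the hypotheses of Lemma A.1 with the matrix $\Gamma$ of Section 4. It is independent of $\hat U$, and $\hat\Theta=m(Y^\top Y)^{-1}$.

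Write $\|a\|_\Theta^2=a^\top\Theta a$. Condition on $\hat U$, and apply the lemma to the vectors $e_j$ and $e_j/\|e_j\|_\Theta\pm\hat Ue_l/\|\hat Ue_l\|_\Theta$. Polarization and a union bound give, for all $j$ and $l$,
$$
\hat\Theta_{jj}=(1+O(\zeta))\Theta_{jj},\qquad |e_j^\top(\hat\Theta-\Theta)\hat Ue_l|\le C\zeta\sqrt{\Theta_{jj}}\,\|\hat Ue_l\|_\Theta.
$$

Each column of $\hat U-U$ is centered Gaussian with covariance $(\Psi^{(1)}+\Psi^{(2)})/n\preceq\Gamma/n$. Gaussian tail bounds give
$$
\frac{|(\hat U-U)_{jl}|}{\sqrt{\Gamma_{jj}}}+\frac{|(\Theta(\hat U-U))_{jl}|}{\sqrt{\Theta_{jj}}}\le C\zeta,\qquad \|(\hat U-U)e_l\|_\Theta^2\le C\,\frac{p+t}{n}\le C,
$$
and also $\hat\Gamma_{jj}=(1+O(\zeta))\Gamma_{jj}$. All these bounds hold together with probability at least $1-\alpha$. In particular $\sum_l\|\hat Ue_l\|_\Theta^2\le C(q+\mathcal E)$.

By the Cauchy–Schwarz inequality, every row of $\bar U$ and $\bar V$ has norm at most $\sqrt{\mathcal E}$. Combining the bounds, each standardized estimated row is within $C\zeta\sqrt{q+\mathcal E}$ of its target. For large $C_3$ this is at most $\mu/(5K)$, and Theorem 3.4 applies. $\square$

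**Proof of Corollary 4.2:** Use the factorization $U=U_0Z$ from the proof of Theorem 3.2, so that $\sigma_s(Z)^2=\gamma$. Standardize the rows of $U_0$ and $V_0$ as in Section 4 to obtain $\bar U_0$ and $\bar V_0$. Their rows have norm at most one, because $U_0U_0^\top\preceq\Gamma$ and $V_0V_0^\top\preceq\Theta$.

By (4), $\det(\bar U_{0,S})\det(\bar V_{0,S})=\Lambda^{-1/2}$. Each determinant has absolute value at most one by Hadamard's inequality, so each has absolute value at least $\Lambda^{-1/2}$.

The squared singular values of either block sum to at most $s$. By the arithmetic–geometric mean inequality, the product of its $s-1$ largest singular values is at most $\sqrt e$. Its least singular value is therefore at least $(e\Lambda)^{-1/2}$.

The coefficients in the standardized form of (2) are unique. They have Euclidean norm at most $\sqrt{e\Lambda}$, and hence $\ell_1$ norm at most $\sqrt{es\Lambda}$. Finally, $\bar U_S=\bar U_{0,S}Z$ and $\bar V_S=\bar V_{0,S}Z$ have $s$th singular value at least $\sqrt{\gamma/(e\Lambda)}$, which gives Definition 3.3(ii). The sample size follows from Theorem 4.1, since $r\le s\le q$ and $\gamma\le\mathcal E$. $\square$

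**Proof of Theorem 4.3:** Fix $z\in\{\pm1\}^n$ and $Q=z/\sqrt n$. The models of Theorem 3.7(i), with $F=z$ and $\beta=\mu$, have $\bar U=\bar V=\mu e_a$. They give the logarithmic bound. Now suppose $n\le p-3$.

*Step 1 (two families of networks).* Fix $\sigma>0$ and $b\in\mathbb R^{p-3}$. Features $4,\dots,p$ are independent standard Gaussian variables, collected in a vector $x_*$. With independent standard Gaussian $\xi_1,\xi_2,\xi_3$, drawn afresh for each unit and environment, set
$$
x_3=b^\top x_*+\sigma\xi_3,\qquad x_1=\frac{x_3-b^\top x_*}{\sigma}+2\mu(k-1)z_i+\xi_1,\qquad x_2=x_1-\frac{x_3-b^\top x_*}{\sigma}+\xi_2.
$$
The causal order is $4,\dots,p,3,1,2$, and feature 1 is the only driver. The second family exchanges the labels 1 and 2.

Define $\ell\in\mathbb R^p$ by $\ell^\top x=(x_3-b^\top x_*)/\sigma$. In the first family,
$$
U=2\mu(e_1+e_2),\qquad V=\mu(e_1-\ell),\qquad \Gamma_{11}=\Gamma_{22}=4,\qquad \Theta_{11}=1,
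$$
and $\Theta_{jj}\ge3\ell_j^2/2$ for $j\ge3$. Both standardized signatures of the driver equal $\mu$, and no other standardized signature is larger in absolute value. Also $\mathcal E=2\mu^2$. Hence both families lie in the class, for all $b$ and $\sigma$.

*Step 2 (the differences do not reveal the family).* Draw $b\sim N(0,I)$. In the first family, the columns of $D/\sqrt2$ have the law of
$$
\big(\sqrt2\mu z+\xi_1+\xi_3,\quad \sqrt2\mu z+\xi_1+\xi_2,\quad Zb+\sigma\xi_3,\quad Z\big),
$$
where now $\xi_1,\xi_2,\xi_3\in\mathbb R^n$ and $Z\in\mathbb R^{n\times(p-3)}$ are independent and standard Gaussian.

Since $n\le p-3$, the matrix $ZZ^\top$ is almost surely nonsingular. Given $Z$, replacing $Zb+\sigma\xi_3$ by $Zb$ changes the joint law by a Kullback–Leibler divergence of at most $\frac12\sigma^2\operatorname{tr}(ZZ^\top)^{-1}$. By Pinsker's inequality and dominated convergence, the change in total variation tends to zero as $\sigma\to0$.

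After the replacement, the law is symmetric in the first two columns. The total variation distance between the laws of $D$ in the two families therefore tends to zero.

*Step 3 (the sums can be made uninformative).* Enlarge the latent state to $f_i=(z_i,\phi_i)$ with $\phi_i\in\mathbb R^p$, and add $W\phi_i$ to both $g^{(k)}(f_i)$. This adds $\phi_i$ to both observations of unit $i$. It leaves $D$, the drivers and the signatures unchanged.

Draw the $\phi_i$ independently from $N(0,\lambda I)$. As $\lambda\to\infty$, the law of $(D,X^{(1)}+X^{(2)})$ approaches that of $(D,(2\phi_i)_{i\le n})$ in total variation, again by dominated convergence. Choosing $\sigma$ small and then $\lambda$ large makes the two mixtures arbitrarily close. Their driver sets differ, so the supremum error probability is at least $1/2$.

For the one-factor subclass, omit Step 3. Apply the argument of Step 2 to the $2n$ stacked rows of $X^{(1)}$ and $X^{(2)}$, whose first two columns again share the same mean. That argument requires $2n\le p-3$. $\square$
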